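# A Short Proof of Robust Energy-to-Peak Filtering for Lipschitz Differential Algebraic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Abbaszadeh's theorem on robust energy-to-peak filtering for uncertain Lipschitz descriptor systems. Evaluating the main linear matrix inequality (LMI) at one vector gives a dissipation inequality. The gain bound follows by integration, and exponential stability follows with one use of the Cauchy–Schwarz inequality. Both estimates hold while the states stay in the region where the Lipschitz bounds apply, and globally if those bounds are global. Our hypotheses are weaker than the conditions derived in the original proof. Those conditions, and the slightly different ones printed in the original statement, are infeasible when the descriptor matrix is singular. Ours can be feasible in that case, provided the estimated output depends only on the differential variables.

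*Keywords:* Robust Filtering, Energy-to-Peak Gain, Descriptor Systems, Lipschitz Systems, Dissipativity, LMI

## I. Introduction

Descriptor systems couple differential equations with algebraic constraints, as in electrical networks and constrained mechanisms. A filter for such a system should remain stable under model uncertainty and should limit the effect of disturbances. The energy-to-peak, or $\mathcal L_2$–$\mathcal L_\infty$, criterion compares the largest estimation error with the energy of the disturbance. For linear state space models, LMI designs under this criterion are given in [2], [3].

In [1, Theorem 1], Abbaszadeh states sufficient conditions for descriptor systems with Lipschitz nonlinearities and norm-bounded uncertainty. The proof, like that of the $H_\infty$ version [4], uses three quoted matrix lemmas and repeated Schur complements. For stability it appeals to a LaSalle-type theory of descriptor systems. We know of no other proof of this theorem. In related work, Lu and Ho [5] obtain solvability and exponential stability of singular systems with Lipschitz perturbations from an LMI. Berger and Lanza [6] analyze observers by applying an LMI to a vector that stacks the error and the nonlinearity. Sharma and Tomar [7] treat $H_\infty$ filtering under incremental quadratic constraints.

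In this paper we prove the theorem of [1] without auxiliary lemmas, Schur complements, an invariance principle or a change of coordinates. Most ingredients are classical:

- The Lyapunov function is the one used in [1] and [8].
- Keeping the uncertain terms as coordinates of a test vector is the easy direction of the S-procedure [9], as in [6].
- Passing from a dissipation inequality [10] to a peak bound is the usual argument for the generalized $H_2$ norm [11].

For stability, we observe that the same dissipation inequality bounds the whole state, including its algebraic part, by the Lyapunov function. This takes one line.

The statement in [1] needs some care. Under its standing assumption that the descriptor matrix is singular, its hypotheses cannot be met, so it is true vacuously. Our proof does not rely on this. Theorem 1 below holds for a descriptor matrix of any rank, contains the conditions derived in the proof in [1] as a special case, and has feasible singular instances. The LMIs printed in the statement in [1] differ from those derived in its proof. We show by example that the printed ones do not guarantee the claimed gain when the descriptor matrix is nonsingular.

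Section II fixes the setting. Section III proves the theorem and compares it with [1]. Section IV gives a strict LMI version, and Section V contains two examples.

## II. Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $(\cdot)^+$ for the Moore–Penrose inverse, and $(a,b,\dots)$ for a stacked column vector. The plant is

$$
(\Sigma_s):\quad
\begin{aligned}
\tfrac{d}{dt}(\mathbf Ex)&=(A+M_1F(t)N)x+\Phi(x,u)+Bw,\\
y&=(C+M_2F(t)N)x+\Psi(x,u)+Dw,\qquad z=Hx.
\end{aligned}
\tag{1}
$$

Here $\mathbf E\in\mathbb R^{n\times n}$ has any rank, $F(t)^TF(t)\le I$, and $w\in\mathcal L_2[0,\infty)$. The maps $\Phi$ and $\Psi$ vanish at $x=0$. They are Lipschitz in $x$ on a neighborhood $\mathcal D$ of the origin, uniformly in $u$, with constants $\gamma_1$ and $\gamma_2$. We put $\gamma^2=\gamma_1^2+\gamma_2^2$. All dependence on $t$ is measurable. The regularity and observability assumptions of [1] are not needed.

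### A. Filter Structure

The filter is that of [1], with $\mathcal E_1$ and $\mathcal E_2$ fixed in advance:

$$
(\Sigma_o):\quad
\begin{aligned}
\tfrac{d}{dt}(\mathbf Ex_F)&=A_Fx_F+B_Fy+\mathcal E_1\Phi(x_F,u)+\mathcal E_2\Psi(x_F,u),\\
z_F&=C_Fx_F+\mathcal E_3\Psi(x_F,u).
\end{aligned}
\tag{2}
$$

With $\xi=(x_F,x)$ and $e=z-z_F$, the error system is

$$
(\Sigma_e):\quad
\begin{aligned}
\tfrac{d}{dt}(\widetilde{\mathbf E}\xi)&=f(t,\xi):=\widetilde A\xi+\widetilde MFNx+S_1\Omega+\widetilde Bw,\\
e&=\widetilde C\xi-\mathcal E_3\Psi(x_F,u),
\end{aligned}
\tag{3}
$$

where $\widetilde{\mathbf E}=\operatorname{diag}(\mathbf E,\mathbf E)$, $\widetilde C=[-C_F\ \ H]$, and

$$
\widetilde A=\begin{bmatrix}A_F&B_FC\\0&A\end{bmatrix},\quad
\widetilde M=\begin{bmatrix}B_FM_2\\M_1\end{bmatrix},\quad
S_1=\begin{bmatrix}0&B_F&\mathcal E_1&\mathcal E_2\\I&0&0&0\end{bmatrix},\quad
\widetilde B=\begin{bmatrix}B_FD\\B\end{bmatrix},
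$$

$$
\Omega=\big(\Phi(x,u),\Psi(x,u),\Phi(x_F,u),\Psi(x_F,u)\big).
$$

Adding the four squared Lipschitz bounds shows that $\Omega$ is $\gamma$-Lipschitz in $\xi$ on $\mathcal D\times\mathcal D$. In particular, $|\Omega|\le\gamma|\xi|$ there.

A *solution* is a measurable $\xi$ such that $\widetilde{\mathbf E}\xi$ is locally absolutely continuous, the differential equation holds almost everywhere, and the algebraic constraint $f(t,\xi(t))\in\operatorname{im}\widetilde{\mathbf E}$ holds for every $t$. This includes classical solutions.

### B. Disturbance Attenuation Level

We seek a filter and constants $K,\lambda,\mu>0$, independent of $F$ and $u$, such that

$$
|\xi(t)|\le K\exp(-\lambda t)\,|\xi(0)|\qquad\text{if } w=0, \tag{4}
$$

$$
|e(t)|\le\mu\|w\|_2\qquad\text{if } \widetilde{\mathbf E}\xi(0)=0, \tag{5}
$$

for every solution that stays in $\mathcal D\times\mathcal D$ on $[0,t]$.

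If $\mathcal D=\mathbb R^n$, these are global exponential stability and $\|e\|_\infty\le\mu\|w\|_2$. For general $\mathcal D$, (4) gives local exponential stability of continuous solutions. Indeed, if the closed ball of radius $r$ lies in $\mathcal D\times\mathcal D$ and $|\xi(0)|<\min(r,r/K)$, then (4) prevents $|\xi|$ from reaching $r$.

## III. $\mathcal L_2$–$\mathcal L_\infty$ Filter Synthesis

**Theorem 1.** *Let the scalars $\zeta>0$, $\epsilon>0$, $\alpha\ge0$ and the matrices $C_F$, $G_1$, $G_2$, $\mathcal E_3$, $P=\operatorname{diag}(P_1,P_2)$ satisfy*

$$
Q:=\widetilde{\mathbf E}^TP=P^T\widetilde{\mathbf E}\ge0, \tag{6}
$$

$$
\Xi_1=\begin{bmatrix}\Pi_1&\Pi_2&\Pi_3&\Pi_4\\ \star&-\epsilon I&0&0\\ \star&\star&-I&0\\ \star&\star&\star&-\zeta I\end{bmatrix}<0, \tag{7}
$$

$$
2\big(\widetilde C^T\widetilde C+\alpha^2\gamma^2I\big)\le Q, \tag{8}
$$

$$
\Xi_3=\begin{bmatrix}\alpha I&\mathcal E_3\\ \star&\alpha I\end{bmatrix}\ge0,\qquad
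\Xi_4=\begin{bmatrix}I&I-P_1^T\\ \star&I\end{bmatrix}>0, \tag{9}
$$

*where*

$$
\Pi_1=\begin{bmatrix}G_1+G_1^T+\gamma^2I&G_2C\\ \star&A^TP_2+P_2^TA+\gamma^2I+\epsilon N^TN\end{bmatrix},\qquad
\Pi_2=\begin{bmatrix}G_2M_2\\P_2^TM_1\end{bmatrix},
$$

$$
\Pi_3=\begin{bmatrix}0&G_2&P_1^T\mathcal E_1&P_1^T\mathcal E_2\\P_2^T&0&0&0\end{bmatrix},\qquad
\Pi_4=\begin{bmatrix}G_2D\\P_2^TB\end{bmatrix}.
$$

*Then $P_1$ is invertible, and the filter with $A_F=P_1^{-T}G_1$ and $B_F=P_1^{-T}G_2$ satisfies (4) and (5), as long as $\xi$ stays in $\mathcal D\times\mathcal D$, with $\mu=\sqrt\zeta$.*

**Proof:** The quadratic form of $\Xi_4$ at $(a,-a)$ is $2a^TP_1a$, so $P_1$ is invertible. The form of $\Xi_3$ at $(a,-b)$, for unit vectors $a$ and $b$, is $2\alpha-2a^T\mathcal E_3b$, so $\|\mathcal E_3\|\le\alpha$.

*Dissipation.* Choose $\delta>0$ with $\Xi_1\le-\delta I$. Since $G_1=P_1^TA_F$ and $G_2=P_1^TB_F$,

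$$
\Pi_1=P^T\widetilde A+\widetilde A^TP+\gamma^2I+\operatorname{diag}(0,\epsilon N^TN),\qquad
[\Pi_2\ \ \Pi_3\ \ \Pi_4]=P^T[\widetilde M\ \ S_1\ \ \widetilde B].
$$

Hence the form of $\Xi_1$ at $(\xi,FNx,\Omega,w)$ equals

$$
2\xi^TP^Tf+\epsilon\big(|Nx|^2-|FNx|^2\big)+\big(\gamma^2|\xi|^2-|\Omega|^2\big)-\zeta|w|^2 .
$$

Both brackets are nonnegative, so

$$
2\xi^TP^Tf\le\zeta|w|^2-\delta|\xi|^2. \tag{10}
$$

Along a solution put $V=\xi^TQ\xi$ and $v=\widetilde{\mathbf E}^+f$. The algebraic constraint gives $\widetilde{\mathbf E}v=f$, and so $Qv=P^Tf$. The function $\bar\xi=\widetilde{\mathbf E}^+\widetilde{\mathbf E}\xi$ is locally absolutely continuous, has derivative $v$, and satisfies $Q\bar\xi=Q\xi$. Thus $V=\bar\xi^TQ\bar\xi$ is locally absolutely continuous, and almost everywhere

$$
\dot V=2\xi^TQv=2\xi^TP^Tf\le\zeta|w|^2-\delta|\xi|^2. \tag{11}
$$

*Gain.* If $\widetilde{\mathbf E}\xi(0)=0$, then $V(0)=0$. By (3), (8) and the integral of (11),

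$$
|e(t)|^2\le2|\widetilde C\xi(t)|^2+2\alpha^2\gamma^2|\xi(t)|^2\le V(t)\le\zeta\|w\|_2^2 .
$$

*Stability.* Let $w=0$. By (3), $|f|$ is at most a fixed multiple of $|\xi|$. So $v^TQv\le c^2|\xi|^2$ for some $c>0$ independent of $F$ and $u$. By (10) and the Cauchy–Schwarz inequality for $Q\ge0$,

$$
\delta|\xi|^2\le-2\xi^TQv\le2c\sqrt V\,|\xi|,\qquad\text{so}\qquad |\xi|\le\frac{2c}{\delta}\sqrt V .
$$

Take $q>0$ with $Q\le qI$. Then (11) gives $\dot V\le-(\delta/q)V$, and hence $V(t)\le q\exp(-\delta t/q)|\xi(0)|^2$. This proves (4) with $K=2c\sqrt q/\delta$ and $\lambda=\delta/(2q)$. $\blacksquare$

Theorem 1 applies to every feasible point, so minimizing $\zeta$ optimizes the guaranteed gain, as in [1]. Because (7) is strict, the optimal value $\zeta^*$ is an infimum. Every $\mu>\mu^*=\sqrt{\zeta^*}$ is guaranteed by some feasible filter.

**Remark 1 (the conditions derived in [1]).** The proof in [1] arrives at (6), (7) and (9), with $\alpha>0$ and $\Xi_3>0$, together with

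$$
3\big(\widetilde C^T\widetilde C+\alpha^2\gamma^2I\big)<Q. \tag{12}
$$

Since (12) implies (8), Theorem 1 contains that result for every $\mathbf E$, with the same gain and with exponential in place of asymptotic stability.

We have dropped a zero block column from $\Pi_2$. We have also written $P_i^T$ where [1] multiplies a system matrix on the left by $P_i$. The two agree for symmetric $P_i$, and in general the transpose is needed to make $\Pi_1$ symmetric.

**Remark 2 (the conditions printed in [1]).** The statement of [1, Theorem 1] differs from its proof in two places. In place of (7) and (12) it has

$$
\begin{bmatrix}\Pi_1&\Pi_2&\Pi_3\\ \star&-\epsilon I&0\\ \star&\star&-\zeta I\end{bmatrix}<0,\qquad
\Xi_2=\begin{bmatrix}
-\mathbf E^TP_1&C_F^T&\alpha\gamma I&-C_F^TH&0\\
\star&-\frac13I&0&0&0\\
\star&\star&-\frac13I&0&0\\
\star&\star&\star&H^TH-\mathbf E^TP_2&\alpha\gamma I\\
\star&\star&\star&\star&-\frac13I
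\end{bmatrix}<0. \tag{13}
$$

If $\mathbf Ea=0$ with $a\ne0$, the form of $\Xi_2$ vanishes at $(a,0,0,0,0)$ and that of $Q$ vanishes at $(a,0)$. So neither (13) nor (12) is feasible under the assumption $\operatorname{rank}\mathbf E<n$ of [1]. This proves the literal statement, vacuously. For nonsingular $\mathbf E$, Example 2 shows that (13) does not guarantee the gain $\sqrt\zeta$, even when (7) also holds.

Our proof still applies if (7) is kept and (8) is replaced by $\Xi_2<0$. Evaluating $\Xi_2$ at $(x_F,3C_Fx_F,3\alpha\gamma x_F,x,3\alpha\gamma x)$ gives

$$
|\widetilde C\xi|^2+2|C_Fx_F|^2+3\alpha^2\gamma^2|\xi|^2\le V .
$$

Thus $|e|^2\le V$ if $\mathcal E_3=0$, and $|e|^2\le\frac43|\widetilde C\xi|^2+4\alpha^2\gamma^2|\xi|^2\le\frac43V$ in general. The resulting gain bounds are $\sqrt\zeta$ and $\sqrt{4\zeta/3}$. The stability argument is unchanged.

**Remark 3 (singular $\mathbf E$).** For singular $\mathbf E$, condition (8) forces $\alpha\gamma=0$ and $\ker\mathbf E\subseteq\ker H\cap\ker C_F$. Some restriction on the output is unavoidable. For the plant $\dot x_1=-x_1$, $0=-x_2+w$, $y=x_1$, $z=x_2$, the measurement is independent of $w$ while $z=w$. No filter then has a finite energy-to-peak gain.

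The theorem of [1] makes no claim that solutions exist, and the proof above does not need one. For completeness, we show that the same test vector also gives existence. The use of a fixed point for the algebraic variables follows [5].

**Proposition 1.** *Under the hypotheses of Theorem 1 with $\mathcal D=\mathbb R^n$, each value of $\widetilde{\mathbf E}\xi(0)$ in $\operatorname{im}\widetilde{\mathbf E}$ determines exactly one solution on $[0,\infty)$.*

**Proof:** Put $g=P^Tf$, and let $L>0$ be a Lipschitz constant of $g$ in $\xi$, uniform in $t$. Evaluating $\Xi_1$ at the difference of the test vectors for $\xi$ and $\xi'$ gives, as in (10),

$$
2(\xi-\xi')^T\big(g(t,\xi)-g(t,\xi')\big)\le-\delta|\xi-\xi'|^2 .
$$

The left side vanishes if $P(\xi-\xi')=0$, so $P$ is invertible. Hence (3) is equivalent to $\frac{d}{dt}(Q\xi)=g$, with the constraint $g\in\operatorname{im}Q$.

Write $\xi=a+b$ with $a\in\operatorname{im}Q$ and $b\in\ker Q=\ker\widetilde{\mathbf E}$. Let $\pi$ be the orthogonal projector onto $\ker Q$, and let $\tau=\delta/(2L^2)$. The constraint says that $b$ is a fixed point of $b\mapsto b+\tau\pi g(t,a+b)$. This map of $\ker Q$ has squared Lipschitz constant at most $1-\tau\delta+\tau^2L^2<1$. Its unique fixed point $b(t,a)$ is measurable in $t$, being a limit of iterates. By the contraction estimate it is uniformly Lipschitz in $a$, and $|b(t,0)|$ is at most a constant times $|w(t)|$.

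What remains is the equation $\dot a=Q^+g(t,a+b(t,a))$. Its right side is measurable in $t$, uniformly Lipschitz in $a$, and locally integrable at $a=0$. By Carathéodory's theorem, such an equation has a unique locally absolutely continuous solution on $[0,\infty)$ for each $a(0)$. $\blacksquare$

## IV. Converting the SDP into Strict LMIs

The semidefinite program (SDP) of Theorem 1 contains an equality and non-strict inequalities. As in [1], the parametrization of Uezato and Ikeda [12] removes (6). Factoring the outputs through $\mathbf E$ removes the remaining non-strict conditions. Let the rows of $\mathbf E_\perp$ be a basis of the left null space of $\mathbf E$.

**Corollary 1.** *Suppose $H=H_0\mathbf E$. Put $P_i=X_i\mathbf E+\mathbf E_\perp^TY_i$ with $X_i$ symmetric, $C_F=C_0\mathbf E$ and $\mathcal E_3=0$. If*

$$
\Xi_1<0,\qquad \Xi_4>0,\qquad
\begin{bmatrix}X_1&0&-C_0^T\\ \star&X_2&H_0^T\\ \star&\star&\frac12I\end{bmatrix}>0,
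$$

*then the conclusions of Theorem 1 hold.*

**Proof:** Take $\alpha=0$, so that $\Xi_3=0$. Since $X_i>0$, we have $\mathbf E^TP_i=\mathbf E^TX_i\mathbf E\ge0$, which gives (6). The form of the last matrix at $(\mathbf Ex_F,\mathbf Ex,-2\widetilde C\xi)$ is $\xi^TQ\xi-2|\widetilde C\xi|^2$, which gives (8). $\blacksquare$

## V. Numerical Examples

**Example 1 (a feasible singular instance).** Let

$$
\mathbf E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad A=-2I,\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=[1\ \ 0],\quad D=1,\quad H=[\tfrac12\ \ 0].
$$

Let $M_1=N=\frac12I$, $M_2=0$, $\Phi=\frac12(\sin x_2,\sin x_1)$ and $\Psi=0$, so that $\gamma=\frac12$. Choose $\mathcal E_1=I$, $\mathcal E_2=0$, $\mathcal E_3=0$ and

$$
P_1=P_2=I,\quad G_1=-2I,\quad G_2=(\tfrac12,0),\quad C_F=H,\quad \alpha=0,\quad\epsilon=1,\quad\zeta=2 .
$$

Conditions (6) and (9) are immediate, and (8) reads $\frac12(x_1-x_{F1})^2\le x_1^2+x_{F1}^2$. Further, $\Pi_1\le-3I$, $\|\Pi_2\|^2=\frac14$, $\|\Pi_3\|^2=\frac54$ and $\|\Pi_4\|^2=\frac94$. The Schur complement of (7) is therefore at most $(-3+\frac14+\frac54+\frac98)I=-\frac38I$.

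So the error system is globally exponentially stable, and $\|e\|_\infty\le\sqrt2\,\|w\|_2$ from zero initial state, although $w$ enters the algebraic equation.

**Example 2 (the printed LMIs with $\mathbf E=1$).** Let $n=1$ and let $\theta>0$ be small. Take

$$
\mathbf E=B=D=1,\quad A=-1,\quad C=\theta^2,\quad H=6\theta,\quad \Phi=0,\quad \Psi(x)=-\theta^2(x-\tanh x),
$$

with $M_1=M_2=N=0$, $\gamma_1=\theta^3$ and $\gamma_2=\theta^2$. Choose $\mathcal E_1=\mathcal E_2=C_F=0$, $\epsilon=1$ and

$$
\mathcal E_3=1/\theta,\quad\alpha=1.1/\theta,\quad P_1=G_2=-G_1=4\theta^2,\quad P_2=40\theta^2,\quad\zeta=23\theta^2 .
$$

Then (6) holds, $\Xi_3>0$ and $\Xi_4>0$. The condition $\Xi_2<0$ reduces to $3\alpha^2\gamma^2<4\theta^2$, which holds because $3\alpha^2\gamma^2=3.63\,\theta^2(1+\theta^2)$. Divide the Schur complements of the first LMI in (13) and of (7) by $\theta^2$. As $\theta\to0$ they tend, respectively, to

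$$
-\begin{bmatrix}8&0\\0&80\end{bmatrix}+\frac1{23}\begin{bmatrix}16&0\\0&1600\end{bmatrix}
\qquad\text{and}\qquad
-\begin{bmatrix}8&0\\0&80\end{bmatrix}+\frac1{23}\begin{bmatrix}4\\40\end{bmatrix}\begin{bmatrix}4&40\end{bmatrix}.
$$

Both are negative definite, the second because $16/8+1600/80=22<23$. So (13) and (7) hold for small $\theta$.

The plant and filter are $\dot x=-x+w$ and $\dot x_F=-x_F+w+\theta^2\tanh x$. From zero initial state, $|x_F-x|\le\theta^2$, and hence $|e-7\theta x|\le\theta+\theta^3$. Take $w(t)=R\exp(t-T)$ on $[0,T]$ and zero afterwards. Letting $R\to\infty$ and then $T\to\infty$ gives

$$
|e(T)|^2/\|w\|_2^2\to24.5\,\theta^2>\zeta .
$$

The printed conditions therefore do not guarantee the gain $\sqrt\zeta$.

## VI. Conclusion

The energy-to-peak filtering theorem of [1] follows from one dissipation inequality, which gives both the gain bound and exponential stability of the full state within the Lipschitz region. The argument needs only a semidefinite output condition. It therefore also applies to singular systems that satisfy (6)–(9), for which the estimated output must depend only on $\mathbf Ex$. The original strict conditions have no solution for any singular system.
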